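# STRONG AND INVERSE DUALITY IN VECTOR OPTIMIZATION WITH MONOTONE DOMINATION STRUCTURES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bao, Le, Tammer and Tuan proved strong Lagrange duality for weakly nondominated solutions under a convexity assumption on the objective. For cone-valued domination structures, that assumption makes the cone constant on the image of the relative algebraic interior of the domain. We determine when it can be dropped. Consider a convex-valued structure whose Gerstewitz functions, and those of its tangent cones, are finite and jointly continuous. Strong duality then holds for all convex problems satisfying a constraint qualification if and only if the structure is monotone, in a sense modelled on monotone operators. We also prove inverse strong duality theorems, which those authors asked for, under monotonicity, convexity, qualification and closedness or compactness assumptions. Finally, for closed-graph maps with pointed convex cone values in finite dimensions, pseudomonotonicity characterizes strong and inverse duality for properly nondominated solutions of qualified convex problems and a linearly scalarized dual.

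**Keywords.** Vector optimization; Variable domination structure; Strong duality; Inverse duality; Monotonicity.

**2020 Mathematics Subject Classification.** 90C29, 90C46, 49N15, 47H05.

## 1. INTRODUCTION AND NOTATIONS

A variable domination structure attaches to each point $y$ of the objective space a set $\mathcal K(y)$ of directions of deterioration. A feasible value is nondominated if it lies in $y+\mathcal K(y)$ for no other feasible value $y$. This condition involves the domination sets of all competitors, so its scalarizations can be nonconvex even when the objective and the constraints are affine. This is the main obstacle to a duality theory.

For a fixed cone, strong and inverse duality are classical [4, 14, 15]. Later work includes characterizations of stable strong duality [6] and multipliers given by convex processes [11]. For variable cones, Eichfelder [7, Chapter 8] treats minimal solutions by linear scalarization, and nondominated solutions for Bishop–Phelps cones and linear objectives; see also [8]. There, monotonicity of a linear map defining the cones is used to make the scalarization convex.

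The closest work is that of Bao, Le, Tammer and Tuan [1]. They introduce a Lagrange dual (D) for general domination sets and prove strong duality when $x\mapsto f(x)+\mathcal K(f(x))$ has a convex graph [1, Theorem 4.2]. In their conclusion they ask for an inverse strong duality statement. Their convexity assumption essentially excludes variable cones, as Proposition 2.1 shows. We work with a notion of convex problem that admits every affine objective, and we prove the following.

1. Theorem 4.1 gives strong duality for (D) without convexity of the scalarized objective and without a direction common to all domination sets. It contains [1, Theorem 4.2].
2. For convex-valued structures satisfying the continuity condition (A4), Theorem 4.2 shows that strong duality holds for all qualified convex problems exactly when the structure is monotone. This is our main result.
3. Theorems 4.3 and 4.4 give inverse duality for (D), under monotonicity and topological assumptions, when the scalarized objectives are convex and qualified. Example 4.2 shows that neither the assumptions of [1] nor monotonicity alone suffice.
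4. For closed-graph maps with pointed convex cone values in finite dimensions, Theorem 4.5 characterizes the structures for which a linearly scalarized dual has both strong and inverse duality.

Several ideas are borrowed. Our monotonicity notions follow those of Minty [17] and Karamardian [16], and the argument along segments adapts Minty's lemma; see [13] for vector variational inequalities. The dual in Theorem 4.5 is of the type used in [15] and [7, Section 8.2]. We have not found the two characterizations or the inverse theorems in the literature.

Section 2 fixes the setting, and Section 3 introduces the scalarization and monotone structures. Section 4 contains the duality theorems, and Section 5 concludes.

## 2. PRELIMINARIES

Let $X$ be a real vector space, $\Omega\subseteq X$ a nonempty convex set and $Y$ a normed space. For a cone $C$, we write $C^*$ for its dual cone and $C^\#$ for the set of continuous linear functionals that are positive on $C\setminus\{0\}$.

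A domination structure is a map $\mathcal K:Y\rightrightarrows Y$. We always assume (A1) below. The other conditions are assumed only where stated.

- **(A1)** Each $\mathcal K(y)$ is closed, $\mathcal K(y)\ne\{0\}$, and $\mathcal K(y)\cap(-\mathcal K(y))=\{0\}$.
- **(A2)** A map $k:Y\to Y\setminus\{0\}$ is given such that $\mathcal K(y)+(0,\infty)k(y)\subseteq\operatorname{int}\mathcal K(y)$ and $\mathcal K(y)$ contains no line parallel to $k(y)$, for every $y$.
- **(A3)** $\dim Y<\infty$, the graph of $\mathcal K$ is closed, and each $\mathcal K(y)$ is a convex cone.

The structures in [1, Section 4.1] satisfy (A1) and (A2) with constant $k$.

Under (A3), $\mathcal K(\xi)^\#$ is nonempty and dense in $\mathcal K(\xi)^*$. Moreover, for $\ell\in\mathcal K(\xi)^\#$ there are $c>0$ and a neighborhood $W$ of $\xi$ such that
$$\ell(v)\ge c\|v\|\qquad(z\in W,\ v\in\mathcal K(z)).\tag{2.1}$$
Otherwise, unit vectors $v_n\in\mathcal K(z_n)$ with $z_n\to\xi$ would accumulate at a unit vector $v\in\mathcal K(\xi)$ with $\ell(v)\le0$.

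For $A\subseteq Y$, the sets of nondominated, weakly nondominated, maximal and weakly maximal points are
$$\begin{aligned}
\operatorname{ND}(A)&=\{\xi\in A:\ \xi-y\notin\mathcal K(y)\setminus\{0\}\ \text{ for all }y\in A\},\\
\operatorname{WND}(A)&=\{\xi\in A:\ \xi-y\notin\operatorname{int}\mathcal K(y)\ \text{ for all }y\in A\},\\
\operatorname{Max}(A)&=\{\xi\in A:\ A\cap(\xi+\mathcal K(\xi))=\{\xi\}\},\\
\operatorname{WMax}(A)&=\{\xi\in A:\ A\cap(\xi+\operatorname{int}\mathcal K(\xi))=\emptyset\}.
\end{aligned}$$

A *mixture* is a finite family $(\lambda_i,x_i)$ with $x_i\in\Omega$, $\lambda_i>0$ and $\sum\lambda_i=1$. Its barycenter is denoted by $\hat x=\sum\lambda_ix_i$.

**Definition 2.1.** Let $f:\Omega\to Y$.

(i) $f$ is *$\mathcal K$-convex* [1] if $\mathcal E(x):=f(x)+\mathcal K(f(x))$ has a convex graph.

(ii) $f$ is *weakly $\mathcal K$-convex* if, for every mixture,
$$\sum\lambda_if(x_i)\in f(\hat x)+\mathcal K(f(\hat x)).\tag{2.2}$$

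Every $\mathcal K$-convex map is weakly $\mathcal K$-convex. So is every affine map, and every map that is convex with respect to a convex cone contained in all $\mathcal K(y)$. The two-point form of (2.2) is the type of convexity used in [2].

Part (i) of the next proposition is a variant of the known fact that convex cone-valued maps are constant; see [7].

**Proposition 2.1.** *(i) If $\mathcal K$ is cone-valued and $f$ is $\mathcal K$-convex, then $\mathcal K\circ f$ is constant on the relative algebraic interior of $\Omega$.*

*(ii) Let (A3) hold and let $f$ be continuous on each polytope in $\Omega$. If (2.2) holds for two-point mixtures, then it holds for all mixtures.*

*Proof.* (i) Let $x,x'$ lie in the relative algebraic interior. Write $x'=\lambda x+(1-\lambda)x''$ with $x''\in\Omega$ and $0<\lambda<1$. For $d\in\mathcal K(f(x))$ and $n\in\mathbb N$,
$$\lambda f(x)+(1-\lambda)f(x'')-f(x')+\lambda nd\in\mathcal K(f(x')).$$
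Dividing by $\lambda n$ and letting $n\to\infty$ gives $d\in\mathcal K(f(x'))$. Now exchange $x$ and $x'$.

(ii) Fix a mixture and $\ell\in\mathcal K(f(\hat x))^\#$. By (2.1), $\ell\ge0$ on $\mathcal K(f(x))$ for all $x$ in a convex neighborhood $N$ of $\hat x$ in $\operatorname{conv}\{x_i\}$. Hence $\ell\circ f$ is convex on $N$. For small $t>0$, the points $x_i^t=(1-t)\hat x+tx_i$ lie in $N$, and
$$\ell(f(\hat x))\le\sum\lambda_i\ell(f(x_i^t))\le(1-t)\ell(f(\hat x))+t\sum\lambda_i\ell(f(x_i)).$$
Thus $\ell(\sum\lambda_if(x_i)-f(\hat x))\ge0$. Density and the bipolar theorem give (2.2). □

## 3. SCALARIZATION AND MONOTONE DOMINATION STRUCTURES

Assume (A2) and put
$$\varphi_y(v):=\inf\{t\in\mathbb R:\ tk(y)-v\in\mathcal K(y)\},\qquad T_\xi(y):=\varphi_y(y-\xi).$$
Here $\varphi_y$ is the Gerstewitz function [12], with a variable direction as in [5]. For constant $k$, $T_\xi$ is the scalarization of [1].

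By (A1) and (A2), the set under the infimum is empty or a closed half-line. Consequently $\varphi_y>-\infty$, $\varphi_y(0)=0$, and
$$\begin{gathered}
\varphi_y(v+tk(y))=\varphi_y(v)+t,\\
\varphi_y(v)\le0\iff-v\in\mathcal K(y),\qquad
\varphi_y(v)<0\iff-v\in\operatorname{int}\mathcal K(y).
\end{gathered}\tag{3.1}$$
In particular, $\xi\in A$ belongs to $\operatorname{WND}(A)$ if and only if $T_\xi\ge0$ on $A$.

If $\mathcal K(y)$ is convex, then so is $\varphi_y$. If $\varphi_y$ is also finite, its directional derivative at the origin,
$$\psi_y(v):=\inf_{s>0}\varphi_y(sv)/s,$$
is sublinear and satisfies $\psi_y\le\varphi_y$ and $\psi_y(v+tk(y))=\psi_y(v)+t$. It is the Gerstewitz function of the tangent cone to $\mathcal K(y)$ at $0$. We use the following continuity condition.

- **(A4)** Condition (A2) holds, each $\mathcal K(y)$ is convex, and $\varphi_y(v)$ and $\psi_y(v)$ are finite and jointly continuous in $(y,v)$.

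For cones we have $\psi=\varphi$, so (A4) then concerns $\varphi$ only.

**Definition 3.1.** (i) Under (A4), $\mathcal K$ is *monotone* on $V\subseteq Y$, with respect to $k$, if
$$\psi_\xi(y-\xi)\le\varphi_y(y-\xi)\qquad(\xi,y\in V).\tag{M}$$

(ii) A domination structure, not necessarily satisfying (A2), is *pseudomonotone* if
$$\xi-y\in\mathcal K(y)\ \Longrightarrow\ \xi-y\in\mathcal K(\xi)\qquad(\xi,y\in Y).\tag{PM}$$

We shall also use the condition
$$\varphi_\xi(y-\xi)\le\varphi_y(y-\xi)\qquad(\xi,y\in Y).\tag{M+}$$
Under (A4), it implies (M) and (PM). For cones it coincides with (M) on $Y$.

**Example 3.1.** Let $F_1,\dots,F_q:\mathbb R^p\to\mathbb R^p$ be continuous monotone operators. Suppose that, at each $y$, their values span $\mathbb R^p$ and $\langle F_i(y),k(y)\rangle=1$ for all $i$. Set
$$\mathcal K(y)=\{v:\ \langle F_i(y),v\rangle\ge0,\ i=1,\dots,q\}.$$
Then $\varphi_y(v)=\max_i\langle F_i(y),v\rangle$, and (A1)–(A4) and (M+) hold. Here are two instances with $k=(1,\dots,1)$ and the unit vectors $e_1,\dots,e_p$.

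(a) Let $F_i(y)=\frac12(e_i+\pi(y))$, where $\pi$ is the gradient of $\log\sum_j\exp y_j$. Criteria with larger current values receive larger weights. Each $\mathcal K(y)$ contains $\mathbb R^p_+$, and $\mathcal K(y)=\mathcal K(y')$ only if $y-y'\in\mathbb Rk$.

(b) Let $F_i(y)=e_i+My$, where $M$ is the orthogonal projection onto $k^\perp$. Then
$$T_\eta(y)=\langle My,y-\eta\rangle+\max_i(y_i-\eta_i)$$
is convex in $y$, and (M+) is strict whenever $y-\xi\notin\mathbb Rk$.

**Example 3.2.** (a) In $\mathbb R^2$, take $k=(0,1)$ and $\mathcal K(y)=\{v:v_2+m(y_1)v_1\ge v_1^2\}$, where $m$ is any $1$-Lipschitz function. Then $\psi_y(v)=v_2+m(y_1)v_1$ and $\varphi_y(v)=\psi_y(v)+v_1^2$. This structure is monotone, and its values are not cones.

(b) In $\mathbb R^3$, take $k=(0,0,1)$ and
$$\mathcal K(y)=\Big\{v:\ v_3+y_1v_2-y_2v_1\ge\sqrt{v_1^2+v_2^2}\Big\}.$$
Condition (M+) holds with equality. The three points $2(\cos\frac{2\pi j}3,\sin\frac{2\pi j}3,0)$ dominate one another cyclically.

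**Remark 3.1.** For cones and constant $k$, monotonicity on $Y$ forces $\mathcal K(\xi+tk)=\mathcal K(\xi)$. Indeed, (M) with $y=\xi+sv+tk$ and $s>0$ gives $\varphi_\xi(v)\le\varphi_y(v)$. Letting $s\downarrow0$ gives $\varphi_\xi\le\varphi_{\xi+tk}$, and equality follows by symmetry. This is one reason to allow a variable direction.

It also shows that (PM) is less restrictive. If $\alpha>0$ is continuous and strictly decreasing, then $\mathcal K(y)=\{v\in\mathbb R^2:v_2\ge\alpha(y_2)|v_1|\}$ is pseudomonotone, but it is not monotone for any constant $k$.

## 4. DUALITY WITH MONOTONE DOMINATION STRUCTURES

Let $Z$ be a Hausdorff locally convex space, $D\subseteq Z$ a convex cone, $f:\Omega\to Y$ a map and $g:\Omega\to Z$ a $D$-convex map. We study
$$\mathcal K\text{-minimize } f(x)\quad\text{over}\quad\mathcal S:=\{x\in\Omega:\ g(x)\in-D\}\neq\emptyset.\tag{P}$$
The set $\mathcal S$ is convex. A mixture is *feasible* if $\sum\lambda_ig(x_i)\in-D$; its barycenter then lies in $\mathcal S$. Put
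$$\mathcal P:=\bigcup_{x\in\mathcal S}\mathcal E(x),\qquad\mathcal U:=\bigcup_{x\in\mathcal S}\operatorname{int}\mathcal E(x).$$

**Definition 4.1.** (i) Problem (P) is *convex* if $f$ is weakly $\mathcal K$-convex and continuous on each polytope in $\Omega$.

(ii) A function $h:\Omega\to\mathbb R\cup\{+\infty\}$ is *qualified* if, for some $r\in\mathbb R$, the set $\operatorname{conv}g(\{h\le r\})+D$ is a neighborhood of $0$ in $Z_h:=\operatorname{lin}(g(\operatorname{dom}h)+D)$.

**Remark 4.1.** Each of the following conditions makes $h$ qualified.

(a) *Slater's condition:* $g(x')\in-\operatorname{int}D$ for some $x'\in\operatorname{dom}h$. Take $r=h(x')$.

(b) $\dim Z_h<\infty$ and $0\in\operatorname{ri}(g(\operatorname{dom}h)+D)$. In this case the convex hull of finitely many points of $g(\operatorname{dom}h)+D$ is already a neighborhood of $0$ in $Z_h$.

(c) $X$ and $Z$ are Fréchet spaces, $h$ is convex with closed sublevel sets, the $D$-epigraph of $g$ is closed, and $g(\operatorname{dom}h)+D$ contains $0$ and generates a cone that is a closed subspace. To see this, take $x_0\in\mathcal S\cap\operatorname{dom}h$ and $r=h(x_0)+1$. The map $x\mapsto g(x)+D$ on $\{h\le r\}$ has a closed convex graph. Its range is absorbing in $Z_h$, because $t(g(x)+D)\subseteq g(x_0+t(x-x_0))+D$ for $0<t\le1$. By the Robinson–Ursescu theorem [18, Section 1.3], an absorbing range of a closed convex map between Fréchet spaces is a neighborhood of $0$.

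These are the three regularity conditions through which [1, Theorem 4.2] is proved. Slater's condition is printed there without the minus sign.

The following multiplier rule is the standard perturbation argument, applied to mixtures. It does not require $h$ to be convex.

**Lemma 4.1.** *Let $h$ be qualified. There is $u^*\in D^*$ with $h+u^*\circ g\ge0$ on $\Omega$ if and only if $\sum\lambda_ih(x_i)\ge0$ for every feasible mixture.*

*Proof.* Necessity follows by averaging. For sufficiency, define on $Z_h$
$$p(z):=\inf\Big\{\sum\lambda_ih(x_i):\ z\in\sum\lambda_ig(x_i)+D\Big\},$$
where the infimum runs over mixtures of points of $\operatorname{dom}h$. The function $p$ is convex, $p(0)\ge0$, and $p\le r$ near $0$. It therefore has a continuous subgradient at $0$. Extend this subgradient to $Z$ by the Hahn–Banach theorem and call it $-u^*$. For $x\in\operatorname{dom}h$ and $d\in D$,
$$h(x)\ge p(g(x)+d)\ge-u^*(g(x))-u^*(d).$$
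Scaling $d$ shows that $u^*\in D^*$. Taking $d=0$ gives the claim. □

### 4.1. Duality for weakly nondominated solutions

Assume (A2) throughout this subsection. The dual problem of [1] asks for the maximal or weakly maximal points of
$$\mathcal S_D:=\{\xi\in Y:\ \exists u^*\in D^*\ \ \forall x\in\Omega,\ \ T_\xi(f(x))+u^*(g(x))\ge0\}.\tag{D}$$
For constant $k$, part (i) of the next statement is [1, Theorem 4.1].

**Proposition 4.1.** (Weak duality) *(i) We have $\mathcal S_D\cap\mathcal U=\emptyset$. Hence $\mathcal S_D\cap f(\mathcal S)\subseteq\operatorname{WND}(f(\mathcal S))\cap\operatorname{WMax}(\mathcal S_D)$.*

*(ii) If $T_\eta\circ f$ is convex and qualified for every $\eta\in Y$, then*
$$\mathcal S_D=Y\setminus\mathcal U=\{\eta:\ T_\eta\ge0\text{ on }f(\mathcal S)\}.$$

*Proof.* By (3.1), $\eta\notin\mathcal U$ means that $T_\eta\circ f\ge0$ on $\mathcal S$. This holds for $\eta\in\mathcal S_D$, since $u^*\circ g\le0$ on $\mathcal S$. The rest of (i) follows from the definitions.

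In (ii), let $\eta\notin\mathcal U$. Every feasible mixture satisfies $\sum\lambda_iT_\eta(f(x_i))\ge T_\eta(f(\hat x))\ge0$, so Lemma 4.1 gives $\eta\in\mathcal S_D$. □

**Theorem 4.1.** (Strong duality) *Let $\bar x\in\mathcal S$ and $\bar y=f(\bar x)\in\operatorname{WND}(f(\mathcal S))$. Suppose that $h:=T_{\bar y}\circ f$ is qualified and satisfies*

**(R)** *for every mixture with $\sum\lambda_ih(x_i)<0$, the function $h$ is negative at some point of the segment $[\bar x,\hat x]$.*

*Then $\bar y\in\operatorname{WMax}(\mathcal S_D)$. Condition (R) holds in each of the following cases:*

*(i) $h$ is convex;*

*(ii) (A4) holds, $\mathcal K$ is monotone on $f(\Omega)$, and (P) is convex.*

*Proof.* For a feasible mixture, the segment $[\bar x,\hat x]$ lies in $\mathcal S$, so $h\ge0$ on it. By (R), $\sum\lambda_ih(x_i)\ge0$. Lemma 4.1 gives $\bar y\in\mathcal S_D$, and Proposition 4.1 gives weak maximality.

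In case (i), condition (R) follows from Jensen's inequality.

In case (ii), take a mixture with $\sum\lambda_ih(x_i)<0$ and put $v=\sum\lambda_if(x_i)-\bar y$. Sublinearity and (M) give
$$\psi_{\bar y}(v)\le\sum\lambda_i\psi_{\bar y}(f(x_i)-\bar y)\le\sum\lambda_ih(x_i)<0.$$
Hence $\varphi_{\bar y}(sv)<0$ for some $s>0$.

For $0<t<1$, let $y_t=f((1-t)\bar x+t\hat x)$. Apply (2.2) to the mixture with weight $1-t$ at $\bar x$ and weights $t\lambda_i$ at $x_i$. Together with continuity on segments, this gives
$$\bar y+tv-y_t\in\mathcal K(y_t),\qquad y_t\to\bar y\quad(t\downarrow0).\tag{4.1}$$
Thus $\varphi_{y_t}(y_t-\bar y-tv)\le0$. By joint continuity, $\varphi_{y_t}(y_t-\bar y+sv)<0$ for small $t$. For such $t$, convexity of $\varphi_{y_t}$ yields
$$T_{\bar y}(y_t)\le\frac{s}{s+t}\,\varphi_{y_t}(y_t-\bar y-tv)+\frac{t}{s+t}\,\varphi_{y_t}(y_t-\bar y+sv)<0.$$
This proves (R). □

**Remark 4.2.** (a) If $k$ is constant and $f$ is $\mathcal K$-convex, then $T_\eta\circ f$ has the convex epigraph $\{(x,t):\eta+tk\in\mathcal E(x)\}$. In view of Remark 4.1, case (i) therefore contains [1, Theorem 4.2].

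(b) Condition (R) is necessary if the conclusion is to hold for all qualified constraints, at least when $X=\mathbb R^n$, $\bar x\in\operatorname{int}\Omega$ and $h$ is finite. Suppose that a mixture violates (R), and take $g(x)=-(x,1)$ and $D=\operatorname{cone}([\bar x,\hat x]\times\{1\})$. Then $\mathcal S=[\bar x,\hat x]$, the value $\bar y$ is weakly nondominated, and Remark 4.1(b) applies. The mixture is feasible, so $\bar y\notin\mathcal S_D$ by Lemma 4.1.

We now show that monotonicity is exactly the property of the structure that (D) requires.

**Theorem 4.2.** (Characterization of strong duality) *Let (A4) hold and let $V\subseteq Y$ be open and convex. The following are equivalent.*

*(i) $\mathcal K$ is monotone on $V$.*

*(ii) For every convex problem (P) with $f(\Omega)\subseteq V$, each $\bar y\in\operatorname{WND}(f(\mathcal S))$ for which $T_{\bar y}\circ f$ is qualified belongs to $\operatorname{WMax}(\mathcal S_D)$.*

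*(iii) The inclusion $\operatorname{WND}(f(\mathcal S))\subseteq\mathcal S_D$ holds whenever $\Omega\subseteq\mathbb R^2$ is a rectangle, $f:\Omega\to V$ and $g:\Omega\to\mathbb R^2$ are affine, $D=\mathbb R^2_+$, and Slater's condition is satisfied.*

*Proof.* Theorem 4.1 gives (i)⇒(ii), and Remark 4.1(a) gives (ii)⇒(iii).

Assume (iii). Fix $\xi,y\in V$, put $v=y-\xi$ and $e=k(\xi)$, and let $c<\psi_\xi(v)$. It suffices to prove that $T_\xi(y)\ge c$.

Let $\Gamma=\{(s,t):s\ge0,\ cs+t\ge0\}$. On $\Gamma\setminus\{0\}$ we have
$$\psi_\xi(sv+te)=s\psi_\xi(v)+t>0.$$
The intersection of $\Gamma$ with the unit circle is compact. By joint continuity and positive homogeneity, there is therefore a neighborhood $W$ of $\xi$ such that
$$\psi_z(sv+te)\ge0\qquad(z\in W,\ (s,t)\in\Gamma).\tag{4.2}$$
Define
$$\Omega=[0,1]\times[-r,r],\qquad f(s,t)=\xi+sv+te,\qquad g(s,t)=(-cs-t,\ s-r),$$
where $r\in(0,1)$ is so small that $f(\Omega)\subseteq V$ and $f([0,r]\times[-r,r])\subseteq W$. Slater's condition holds at $(0,r)$. By (4.2) and $\psi\le\varphi$, we have $T_\xi\circ f\ge0$ on $\mathcal S$. Hence $\xi=f(0,0)$ is weakly nondominated.

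By (iii), there are $u_1,u_2\ge0$ such that
$$\varphi_{f(s,t)}(sv+te)\ge u_1(cs+t)+u_2(r-s)\qquad((s,t)\in\Omega).\tag{4.3}$$
At $(0,0)$ this gives $u_2=0$. At $(0,\pm t)$ with $0<t\le r$, it gives, by convexity,
$$\pm u_1t\le\varphi_{\xi\pm te}(\pm te)\le t\,\varphi_{\xi\pm te}(\pm e).$$
Dividing by $t$ and letting $t\downarrow0$, we obtain $\pm u_1\le\varphi_\xi(\pm e)=\pm1$. Hence $u_1=1$, and (4.3) at $(1,0)$ reads $T_\xi(y)\ge c$. □

**Example 4.1.** *Constrained multiobjective location.* Let $\Omega=\mathbb R^2$ and
$$f(x)=(\|x-a^1\|,\dots,\|x-a^p\|),\qquad a^1\ne a^2.$$
Impose finitely many real-valued convex constraints satisfying Slater's condition, and use the structure of Example 3.1(a). The problem is convex, since $\mathbb R^p_+\subseteq\mathcal K(y)$. By Theorem 4.2 and Proposition 4.1, a value $\bar y\in f(\mathcal S)$ is weakly nondominated if and only if some $u\ge0$ satisfies
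$$\tfrac12\max_i(f_i(x)-\bar y_i)+\tfrac12\langle\pi(f(x)),f(x)-\bar y\rangle+\langle u,g(x)\rangle\ge0\qquad(x\in\mathbb R^2).$$
Since $f_1-f_2$ is not constant, neither is $\mathcal K\circ f$. By Proposition 2.1(i), this problem is not covered by [1, Theorem 4.2].

We turn to inverse duality, first under the convexity assumption of [1].

**Theorem 4.3.** (Inverse duality for $\mathcal K$-convex objectives) *Let $k$ be constant, $\mathcal K$ pseudomonotone and $f$ $\mathcal K$-convex. Suppose that $\mathcal P$ is closed and that $T_\eta\circ f$ is qualified for every $\eta\in Y$. Then*
$$\operatorname{Max}(\mathcal S_D)\subseteq\operatorname{ND}(f(\mathcal S))\subseteq\operatorname{WND}(f(\mathcal S))\subseteq\operatorname{WMax}(\mathcal S_D).$$

*Proof.* The second inclusion holds because $0\notin\operatorname{int}\mathcal K(y)$. The third follows from Theorem 4.1 and Remark 4.2(a).

By Proposition 4.1, $\mathcal S_D=Y\setminus\mathcal U$. Let $\xi\in\operatorname{Max}(\mathcal S_D)$. Then $\xi+tk\in\mathcal U\subseteq\mathcal P$ for all $t>0$, so $\xi\in\mathcal P$.

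Take any $x\in\mathcal S$ with $d:=\xi-f(x)\in\mathcal K(f(x))$, and suppose that $d\ne0$. By (PM), $d\in\mathcal K(\xi)$. Maximality then gives $\xi+d\in\operatorname{int}\mathcal E(x')$ for some $x'\in\mathcal S$. Consequently
$$\xi=\tfrac12f(x)+\tfrac12(\xi+d)\in\tfrac12f(x)+\tfrac12\operatorname{int}\mathcal E(x')\subseteq\operatorname{int}\mathcal E\big(\tfrac{x+x'}2\big)\subseteq\mathcal U,$$
a contradiction. Thus $f(x)=\xi$ for every such $x$, which means that $\xi\in\operatorname{ND}(f(\mathcal S))$. □

Without $\mathcal K$-convexity, $\mathcal U$ need not be convex. We replace the midpoint argument by Ky Fan's inequality [10], in the following form. If $C$ is a nonempty polytope and $G:C\times C\to\mathbb R$ is continuous in its first variable, convex in its second and nonnegative on the diagonal, then $G(x_0,\cdot)\ge0$ on $C$ for some $x_0\in C$.

**Theorem 4.4.** (Inverse duality without $\mathcal K$-convexity) *Let (A4) and (M+) hold with constant $k$. Suppose that $f$ is continuous on each polytope in $\Omega$ and that $T_\eta\circ f$ is convex and qualified for every $\eta\in Y$.*

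*(i) If $\dim Y<\infty$ or $f(\mathcal S)$ is relatively compact, then $\operatorname{Max}(\mathcal S_D)\subseteq\operatorname{cl}f(\mathcal S)$. If $f(\mathcal S)$ is also closed, then $\operatorname{Max}(\mathcal S_D)\subseteq\operatorname{WND}(f(\mathcal S))$.*

*(ii) If $f(\mathcal S)$ is compact and (M+) is strict whenever $y-\xi\notin\mathbb Rk$, then*
$$\operatorname{WMax}(\mathcal S_D)=\operatorname{WND}(f(\mathcal S)).$$

*Proof.* Put $A=f(\mathcal S)$ and fix $\xi\in\mathcal S_D$. Define continuous maps on $Y$ by
$$\tau(y)=T_\xi(y),\quad w(y)=\xi-y+2\tau(y)k,\quad\theta(y)=\frac1{1+\|w(y)\|},\quad\Phi(y)=\xi+\theta(y)w(y).$$
Let $y\in A$, so that $\tau(y)\ge0$. By (3.1) and (M+),
$$\varphi_\xi(-w(y))=\varphi_\xi(y-\xi)-2\tau(y)\le-\tau(y)\le0.\tag{4.4}$$
Hence $w(y)\in\mathcal K(\xi)$. Since $\mathcal K(\xi)$ is convex and contains $0$, it follows that $\Phi(y)\in\xi+\mathcal K(\xi)$.

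Write $\theta=\theta(y)$ and $\tau=\tau(y)$. Convexity of $\varphi_y$ and $\varphi_y(0)=0$ give
$$T_{\Phi(y)}(y)=\varphi_y\big((1+\theta)(y-\xi)\big)-2\theta\tau\ge(1-\theta)\tau\ge0.\tag{4.5}$$

In all cases of the theorem, $H:=\operatorname{cl}\Phi(A)$ is a compact subset of $\xi+\mathcal K(\xi)$. For $x\in\mathcal S$, consider the closed set
$$H_x=\{\eta\in H:\ T_\eta(f(x))\ge0\}.$$
By (4.5), Ky Fan's inequality applies to $G(x,x')=T_{\Phi(f(x))}(f(x'))$ on every polytope in $\mathcal S$. Therefore the sets $H_x$ have the finite intersection property, and they have a common point $\hat\eta$. By Proposition 4.1(ii), $\hat\eta\in\mathcal S_D$.

(i) If $\xi$ is maximal, then $\hat\eta=\xi$. Thus there are $y_n\in A$ with $\Phi(y_n)\to\xi$, that is, with $w(y_n)\to0$. By (4.4),
$$0\le\tau(y_n)\le-\varphi_\xi(-w(y_n))\to0.$$
Hence $y_n=\xi+2\tau(y_n)k-w(y_n)\to\xi$. If $A$ is closed, Proposition 4.1(i) shows that $\xi\in\operatorname{WND}(A)$.

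(ii) Here $\hat\eta=\Phi(y)$ for some $y\in A$. Let $\xi$ be weakly maximal. Then $\theta(y)w(y)\notin\operatorname{int}\mathcal K(\xi)$, and hence $w(y)\notin\operatorname{int}\mathcal K(\xi)$ by convexity. Equality therefore holds throughout (4.4). Thus $\tau(y)=0$, and strictness gives $y=\xi+tk$ for some $t$. By (3.1), $t=\tau(y)=0$. So $\xi\in A\cap\mathcal S_D\subseteq\operatorname{WND}(A)$. The reverse inclusion follows from Theorem 4.1(i). □

For instance, part (ii) applies to the structure of Example 3.1(b) and every affine objective with compact $f(\mathcal S)$, under Slater's condition.

**Example 4.2.** Let $Y=\mathbb R^2$ and $k=(0,1)$.

(a) *The assumptions of [1] do not imply inverse duality.* Take $f\equiv0$, $g\equiv-1$, $D=\mathbb R_+$ and
$$\mathcal K(y)=\{v:\ v_2\ge(1+|y_1|)|v_1|\}.$$
All hypotheses of Theorems 4.3 and 4.4(i) hold, except (PM) and (M+). We have $\mathcal S_D=\{\eta:\eta_2\le|\eta_1|\}$. Every nonzero $v\in\mathcal K(1,1)$ satisfies $1+v_2>|1+v_1|$. Hence $(1,1)$ is maximal in $\mathcal S_D$, although $f(\mathcal S)=\{0\}$.

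(b) *In Theorem 4.4(i), convexity of the functions $T_\eta\circ f$ cannot be replaced by convexity of (P).* Let $m(s)=\max\{s,0\}$ and
$$\mathcal K(y)=\{v:\ v_2+m(y_1)v_1\ge|v_1|\}.$$
This structure satisfies (M+) by Example 3.1. Take $\Omega=\mathbb R^2$, $f(x)=x$, $g(x)=(x_1+1,\ x_1-x_2)$ and $D=\mathbb R^2_+$. Slater's condition holds.

The dependence on $x_2$ forces $u_2=1$ in (D). So $\eta\in\mathcal S_D$ exactly when, for some $u_1\ge0$,
$$-\eta_2+m(s)(s-\eta_1)+|s-\eta_1|+s+u_1(s+1)\ge0\qquad(s\in\mathbb R).$$
This holds for $\eta=0$ with $u_1=0$. For any $\eta\in\mathcal S_D$, letting $s\to-\infty$ gives $u_1=0$ and $\eta_2\le\eta_1$. If also $\eta\in\mathcal K(0)$, then $\eta_1=\eta_2\ge0$, and $s=\eta_1/2$ gives $-\eta_1^2/4\ge0$. Thus $0\in\operatorname{Max}(\mathcal S_D)$, but $0$ is not in the closed set $f(\mathcal S)$.

### 4.2. Duality for properly nondominated solutions

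Example 4.2(b) shows that inverse duality for all convex problems requires a different dual. We now assume (A3) and drop (A2), so the cones may have empty interior. The dual problem asks for the maximal points of
$$\mathcal S_L:=\{\xi\in Y:\ \exists\ell\in\mathcal K(\xi)^\#\ \exists u^*\in D^*\ \ \forall x\in\Omega,\ \ \ell(f(x))+u^*(g(x))\ge\ell(\xi)\}.\tag{DL}$$

We use a notion of properness in the spirit of Borwein [3]; see [9] for related notions under variable cones. With $\operatorname{Tan}(A,\bar y)$ denoting the contingent cone, put
$$\operatorname{PND}(A):=\{\bar y\in\operatorname{ND}(A):\ \operatorname{Tan}(A,\bar y)\cap(-\mathcal K(\bar y))=\{0\}\}.$$

**Theorem 4.5.** (Strong and inverse duality) *Under (A3), the following are equivalent.*

*(i) $\mathcal K$ is pseudomonotone.*

*(ii) For every convex problem (P) such that $\ell\circ f$ is qualified for all $\ell\in Y^*$,*
$$\operatorname{Max}(\mathcal S_L)\subseteq\operatorname{cl}f(\mathcal S)\quad\text{and}\quad\operatorname{Max}(\mathcal S_L)\cap f(\mathcal S)=\operatorname{PND}(f(\mathcal S)).$$

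*(iii) $\operatorname{PND}(f(\mathcal S))\subseteq\operatorname{Max}(\mathcal S_L)$ whenever $f$ is constant and Slater's condition holds.*

*If these conditions hold, then $\operatorname{Max}(\mathcal S_L)=\operatorname{PND}(f(\mathcal S))$ for each problem in (ii) for which $f(\mathcal S)$ or $\mathcal P$ is closed.*

*Proof.* Clearly (ii) implies (iii).

Suppose that (i) fails, say $\xi-y\in\mathcal K(y)\setminus\mathcal K(\xi)$. By separation and density, some $\ell\in\mathcal K(\xi)^\#$ satisfies $\ell(\xi-y)<0$. For $f\equiv y$, $g\equiv-1$ and $D=\mathbb R_+$, the multiplier $u^*=0$ shows that $\xi\in\mathcal S_L$. Then $y$ is properly nondominated but is not a maximal point of $\mathcal S_L$. Hence (iii) implies (i).

Now assume (i) and consider a problem as in (ii). Let $R$ be the set of points $\sum\lambda_if(x_i)$ obtained from feasible mixtures. It is convex and contains $f(\mathcal S)$. By Lemma 4.1,
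$$\xi\in\mathcal S_L\iff\exists\ell\in\mathcal K(\xi)^\#\ \ \forall z\in R,\ \ \ell(z-\xi)\ge0.\tag{4.6}$$

*Step 1: weak duality.* Let $\xi\in\mathcal S_L$ with $\ell$ as in (4.6), and let $y\in f(\mathcal S)$ satisfy $\xi-y\in\mathcal K(y)$. By (PM), $\xi-y\in\mathcal K(\xi)$, while $\ell(\xi-y)\le0$. Hence $\xi=y$.

It follows that each $\bar y\in\mathcal S_L\cap f(\mathcal S)$ is nondominated in $f(\mathcal S)$ and maximal in $\mathcal S_L$. Its functional $\ell$ is nonnegative on $\operatorname{Tan}(f(\mathcal S),\bar y)$, so $\bar y\in\operatorname{PND}(f(\mathcal S))$.

*Step 2: strong duality.* Let $\bar x\in\mathcal S$ and $\bar y=f(\bar x)\in\operatorname{PND}(f(\mathcal S))$. Put $N=\operatorname{Tan}(f(\mathcal S),\bar y)$ and $C=\mathcal K(\bar y)$. These are closed cones in a finite-dimensional space with $N\cap(-C)=\{0\}$, so $N+C$ is closed. Since $C$ is convex and pointed, we also have $(N+C)\cap(-C)=\{0\}$.

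Take $v\in R-\bar y$ and a feasible mixture representing $\bar y+v$. The points $y_t=f((1-t)\bar x+t\hat x)$ lie in $f(\mathcal S)$ and satisfy (4.1), whose derivation used only the convexity of (P). With $q_t=(y_t-\bar y)/t$, we obtain
$$v-q_t\in\mathcal K(y_t).$$
Suppose that $\|q_t\|\to\infty$ along a sequence $t\downarrow0$. By closedness of the graph, a cluster point of $q_t/\|q_t\|$ would be a unit vector in $N\cap(-C)$, which is impossible. Hence $q_t$ has a cluster point $q\in N$ as $t\downarrow0$, and $v-q\in C$. This proves that $R-\bar y\subseteq N+C$.

The closed convex cone $Q$ generated by $R-\bar y$ therefore meets $-C$ only at $0$. Strict separation of $Q$ from a compact convex base of $-C$ gives $\ell\in C^\#$ with $\ell\ge0$ on $Q$. By (4.6), $\bar y\in\mathcal S_L$. Together with Step 1, this proves the equality in (ii).

*Step 3: inverse duality.* Let $\xi\in\operatorname{Max}(\mathcal S_L)$. Choose $\ell$ by (4.6), and then $c$ and $W$ by (2.1).

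Suppose that $\xi\notin\operatorname{cl}R$. Separation gives $a\in Y^*$ and $\delta>0$ with $\|a\|<c$ and $a(z-\xi)\ge\delta$ on $R$. For all $\eta$ near $\xi$, we then have $\ell+a\in\mathcal K(\eta)^\#$ and $(\ell+a)(z-\eta)\ge0$ on $R$. Thus $\xi\in\operatorname{int}\mathcal S_L$, which contradicts maximality because $\mathcal K(\xi)$ is a nontrivial cone.

Hence there are $z_n\in R$ with $z_n\to\xi$. By (2.2), there are $y_n\in f(\mathcal S)$ with $z_n-y_n\in\mathcal K(y_n)$. By (PM), $z_n-y_n\in\mathcal K(z_n)$. For large $n$, (2.1) and $\ell(y_n)\ge\ell(\xi)$ give
$$c\|z_n-y_n\|\le\ell(z_n-y_n)\le\ell(z_n-\xi)\to0.$$
Therefore $y_n\to\xi$, and (ii) is proved.

The final assertion is immediate if $f(\mathcal S)$ is closed. If $\mathcal P$ is closed, each $\xi\in\operatorname{Max}(\mathcal S_L)$ lies in $\operatorname{cl}f(\mathcal S)\subseteq\mathcal P$, and Step 1 gives $\xi\in f(\mathcal S)$. □

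**Remark 4.3.** The duality theorem for proper solutions in [1, Theorem 4.4] presupposes a real function that increases strictly under domination. No such function exists for the cyclic structure of Example 3.2(b), to which Theorem 4.5 applies. In Example 4.1, the set $f(\mathcal S)$ is closed because $\mathcal S$ is closed and $f$ is continuous and coercive. The maximal points of $\mathcal S_L$ are therefore exactly the properly nondominated values of that location problem.

## 5. CONCLUSION

Among structures satisfying (A4), monotonicity is necessary and sufficient for the dual of [1] to have strong duality on all qualified convex problems. Affine problems with two variables and two constraints already detect its failure. Inverse duality for this dual holds under the additional hypotheses of Theorems 4.3 and 4.4, but it can fail both under the assumptions of [1] and under monotonicity alone. We have not characterized all structures for which it holds. For the dual (DL), under (A3), pseudomonotonicity characterizes the joint validity of strong and inverse duality on qualified convex problems.

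## REFERENCES

[1] T.Q. Bao, T.T. Le, C. Tammer, V.A. Tuan, Duality in vector optimization with domination structures, 2019.

[2] J.Y. Bello Cruz, G. Bouza Allende, A steepest descent-like method for variable order vector optimization problems, *J. Optim. Theory Appl.* 162 (2014), 371–391.

[3] J.M. Borwein, Proper efficient points for maximizations with respect to cones, *SIAM J. Control Optim.* 15 (1977), 57–63.

[4] R.I. Boţ, S.-M. Grad, G. Wanka, *Duality in Vector Optimization*, Springer, Berlin, 2009.

[5] G.Y. Chen, X.Q. Yang, H. Yu, A nonlinear scalarization function and generalized quasi-vector equilibrium problems, *J. Global Optim.* 32 (2005), 451–466.

[6] N. Dinh, D.H. Long, New representations of epigraphs of conjugate mappings and Lagrange, Fenchel–Lagrange duality for vector optimization problems, arXiv:2105.13299.

[7] G. Eichfelder, *Variable Ordering Structures in Vector Optimization*, Springer, Heidelberg, 2014.

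[8] G. Eichfelder, T.X.D. Ha, Optimality conditions for vector optimization problems with variable ordering structures, *Optimization* 62 (2013), 597–627.

[9] G. Eichfelder, R. Kasimbeyli, Properly optimal elements in vector optimization with variable ordering structures, *J. Global Optim.* 60 (2014), 689–712.

[10] K. Fan, A minimax inequality and applications, in: *Inequalities III*, Academic Press, New York, 1972, 103–113.

[11] F. García-Castaño, M.Á. Melguizo-Padial, Process-based Lagrange multipliers for nonconvex set-valued optimization, arXiv:2602.06186.

[12] C. Gerth, P. Weidner, Nonconvex separation theorems and some applications in vector optimization, *J. Optim. Theory Appl.* 67 (1990), 297–320.

[13] F. Giannessi, On Minty variational principle, in: *New Trends in Mathematical Programming*, Kluwer, 1998, 93–99.

[14] A. Göpfert, H. Riahi, C. Tammer, C. Zălinescu, *Variational Methods in Partially Ordered Spaces*, Springer, New York, 2003.

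[15] J. Jahn, Duality in vector optimization, *Math. Programming* 25 (1983), 343–353.

[16] S. Karamardian, Complementarity problems over cones with monotone and pseudomonotone maps, *J. Optim. Theory Appl.* 18 (1976), 445–454.

[17] G.J. Minty, Monotone (nonlinear) operators in Hilbert space, *Duke Math. J.* 29 (1962), 341–346.

[18] C. Zălinescu, *Convex Analysis in General Vector Spaces*, World Scientific, River Edge, 2002.
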